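\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,parskip}

\newtheorem{thm}{Theorem}
\newtheorem{problem}[thm]{Problem}
\newtheorem{remark}[thm]{Remark}

\newcommand{\mE}{{\mathbb E}}
\newcommand{\mR}{{\mathbb R}}
\newcommand{\mH}{{\mathbf H}}
\newcommand{\mmW}{{\mathbb W}}
\newcommand{\mmF}{{\mathbb F}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Minimum work between Gaussian states:\\ a reduction to scalar inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An overdamped particle is steered between two nondegenerate Gaussian states in time $t_f$ by a quadratic potential whose symmetric stiffness matrix can be chosen freely. Chen, Georgiou and Tannenbaum showed that the least average work exceeds the free energy difference by $W_2^2/t_f$, where $W_2$ is the Wasserstein distance between the two states, and they determined the unique optimal protocol. We give a short, self-contained proof. The standard deviation of a coordinate cannot change faster than the root mean square of its current velocity. In a suitable fixed orthonormal basis these scalar bounds add up to the sharp one, even if the end-point covariances do not commute, and their equality case is the optimal protocol. The proof uses no calculus of variations, Riccati equation or theorem on optimal transport. For completeness, we also treat smooth positive non-Gaussian marginals, under integrability assumptions, by the classical transport argument.
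\end{abstract}

\section{Introduction}
Classical thermodynamics sets the price of an isothermal transition at the change $\Delta\mmF$ in free energy, provided that one is willing to wait forever. A deadline raises the price. Stochastic thermodynamics \cite{Sei12} makes it possible to ask by how much, and for a Brownian particle in a trap the question becomes one of optimal control.

The model is the Ornstein--Uhlenbeck process
\begin{equation}\label{eq:OU}
dx(t)=-Q(t)x(t)\,dt+\sigma\,dw(t),\qquad \sigma^2=2k_BT,
\end{equation}
in $\mR^n$, where $w$ is a standard Wiener process and $T>0$ is the temperature. The control is the symmetric stiffness $Q(t)$ of the Hamiltonian $\mH(t,x)=\frac12x'Q(t)x$. It has to carry $\rho_0=\cN(0,\Sigma_0)$ to $\rho_f=\cN(0,\Sigma_f)$ in time $t_f>0$, where $\Sigma_0,\Sigma_f>0$. The main result of Chen, Georgiou and Tannenbaum \cite[Theorems 2, 4 and 5]{CGT} is that the least average work is
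\begin{equation}\label{eq:main}
\mmW_{\min}=\Delta\mmF+\frac1{t_f}W_2(\rho_0,\rho_f)^2,
\end{equation}
that exactly one protocol, given explicitly, attains it, and that under this protocol the density follows the displacement interpolation. Our purpose is to prove all of this with the spectral theorem and the Cauchy--Schwarz inequality.

The existing proofs start from an energy balance, which writes $\mmW-\Delta\mmF$ as the time integral of a mean squared velocity. So does ours. They differ in how that integral is minimized. In \cite{CGT} it is made convex by a change of variables, a Lagrangian leads to a matrix Riccati boundary value problem, and the result is compared with the known formula for $W_2$. Following Aurell et al.\ \cite{AMM11,AGMMM12}, Dechant and Sakurai \cite{DS19} invoke the Benamou--Brenier theorem \cite{BB00} and the optimal coupling of Gaussians, and then solve a Lyapunov equation to recover $Q$. Abiuso et al.\ \cite{Abi22} use the geodesics of the Bures--Wasserstein metric. The most elementary derivation of these geodesics that we know is in \cite[Section 4]{BJL19}. It lifts the covariance curve to a curve of matrix factors through a differential equation, optimizes over the factors of $\Sigma_f$ by a polar decomposition, and checks that the resulting straight line is itself a lift.

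We dispense with these steps by following just $n$ numbers, the standard deviations of the coordinates in one fixed basis. The ingredients have their own history. For $n=1$ the optimal standard deviation was found to be affine in time by Schmiedl and Seifert \cite{SS07}, and commuting covariances are known to split into scalar modes \cite{DS19,Abi22}. The basis we use appears in the \emph{static} coupling problem in Cuesta-Albertos, R\"uschendorf and Tuero-D\'{\i}az \cite{CRT93}. Alfonsi and Jourdain \cite{AJ25}, whose note is the closest to ours in method, use it to compute $W_2$ and barycenters of Gaussians. Cauchy--Schwarz bounds on currents are standard in thermodynamics \cite{DSa18}, and both the basis and the bound have counterparts in quantum measurement theory \cite{FC95,BC94}. Our contribution is to observe that together they solve the non-commuting control problem outright. A single chain of two inequalities gives the minimum, and its equality case produces the protocol and proves it unique.

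Section~\ref{sec:pre} fixes notation. Section~\ref{sec:reg} solves the control problem, and Section~\ref{sec:law} puts the answer in the form \eqref{eq:main}, which completes the proof. Section~\ref{sec:center} allows nonzero means. Section~\ref{sec:general} gives a precise version of the extension to non-Gaussian marginals that is argued informally in \cite[Section VII]{CGT}. That section follows the classical route, and we claim no simplification for it. Section~\ref{sec:eg} contains an example.

\section{Preliminaries}\label{sec:pre}
We write $|\cdot|$ for the Euclidean norm, and $\|\xi\|=(\mE\{\xi^2\})^{1/2}$ for a scalar random variable $\xi$.

\subsection{Work and free energy}
A \emph{protocol} is a symmetric matrix function $Q$ of bounded variation on $[0,t_f]$. As in \cite{CGT}, it need not be positive definite and it may jump, also at the end points. Protocols that agree almost everywhere and at both end points are identified. Starting from $\rho_0$, the state of \eqref{eq:OU} has law $\cN(0,\Sigma(t))$, where
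\begin{equation}\label{eq:lyap}
\dot\Sigma=-Q\Sigma-\Sigma Q+\sigma^2I,\qquad \Sigma(0)=\Sigma_0 .
\end{equation}
The solution is Lipschitz, and it is positive definite by the variation of constants formula. The average work is the Stieltjes integral, end-point jumps included,
\begin{equation}\label{eq:work}
\mmW=\frac12\int_0^{t_f}\tr\big(\Sigma(t)\,dQ(t)\big).
\end{equation}
The free energy of a density $\rho$ is $\mmF=\int(\mH+\frac{\sigma^2}2\log\rho)\rho\,dx$, which in the present case equals
\begin{equation}\label{eq:free}
\mmF=\frac12\tr(Q\Sigma)-\frac{\sigma^2}4\log\det(2\pi e\Sigma).
\end{equation}
Its final value minus its initial value is $\Delta\mmF$.

\subsection{Couplings and a change of scale}
The squared Wasserstein distance $W_2(\rho_0,\rho_f)^2$ is the infimum of $\mE\{|Y-X|^2\}$ over all pairs with $X\sim\rho_0$ and $Y\sim\rho_f$. For an optimal pair, the laws of $X+\frac t{t_f}(Y-X)$ form the \emph{displacement interpolation} \cite{McC97}. Only these definitions are needed in the Gaussian case.

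The equation $A\Sigma_0A=\Sigma_f$ is equivalent to $(\Sigma_0^{1/2}A\Sigma_0^{1/2})^2=\Sigma_0^{1/2}\Sigma_f\Sigma_0^{1/2}$, so its unique symmetric positive definite solution is
\[
A=\Sigma_0^{-1/2}(\Sigma_0^{1/2}\Sigma_f\Sigma_0^{1/2})^{1/2}\Sigma_0^{-1/2}.
\]
We set $G(t)=I+\frac t{t_f}(A-I)$, which is positive definite on $[0,t_f]$, and
\begin{equation}\label{eq:delta}
\delta^2:=\tr\big((A-I)\Sigma_0(A-I)\big)
=\tr\big(\Sigma_0+\Sigma_f-2(\Sigma_0^{1/2}\Sigma_f\Sigma_0^{1/2})^{1/2}\big).
\end{equation}

\section{Regulation one coordinate at a time}\label{sec:reg}

\begin{problem}\label{pro:cov}
Given $\Sigma_0,\Sigma_f>0$ and symmetric $Q_0,Q_f$, minimize \eqref{eq:work} over the protocols with $Q(0)=Q_0$ and $Q(t_f)=Q_f$ for which \eqref{eq:lyap} gives $\Sigma(t_f)=\Sigma_f$.
\end{problem}

The end states need not be equilibria. By \eqref{eq:free}, the data determine $\Delta\mmF$.

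\begin{thm}\label{thm:opt}
The minimum in Problem~\ref{pro:cov} is $\mmW_{\min}=\Delta\mmF+\delta^2/t_f$. It is attained by exactly one protocol, which is given for $0<t<t_f$ by
\begin{equation}\label{eq:opt}
Q_{\rm opt}(t)=\frac{\sigma^2}2\Sigma(t)^{-1}-\dot G(t)G(t)^{-1},\qquad
\Sigma(t)=G(t)\Sigma_0G(t).
\end{equation}
\end{thm}

\begin{IEEEproof}
The problem is invariant under orthogonal changes of coordinates, so we may assume that $A=\diag(a_1,\dots,a_n)$.

\emph{Energy balance.} For any feasible protocol, put $\Lambda=\frac{\sigma^2}2\Sigma^{-1}-Q$, and let $v=\Lambda x$ be the current velocity. Then \eqref{eq:lyap} reads
\begin{equation}\label{eq:flow}
\dot\Sigma=\Lambda\Sigma+\Sigma\Lambda=\mE\{vx'+xv'\}.
\end{equation}
Since $Q$ has bounded variation and $\Sigma$ is Lipschitz, the product rule applies to \eqref{eq:free} and gives $d\mmF=\frac12\tr(\Sigma\,dQ)-\frac12\tr(\Lambda\dot\Sigma)\,dt$. Here $\frac12\tr(\Lambda\dot\Sigma)=\tr(\Lambda\Sigma\Lambda)=\sum_i\|v_i\|^2$.

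\emph{Lower bound.} Let $s_i(t)=\|x_i(t)\|=\Sigma_{ii}(t)^{1/2}$. The diagonal of \eqref{eq:flow} says that $s_i\dot s_i=\mE\{x_iv_i\}$, so $|\dot s_i|\le\|v_i\|$ by Cauchy--Schwarz. The diagonal of $\Sigma_f=A\Sigma_0A$ says that $s_i(t_f)=a_is_i(0)$. Using Cauchy--Schwarz again, now in time, we get
\begin{equation}\label{eq:chain}
\mmW-\Delta\mmF=\sum_i\int_0^{t_f}\|v_i\|^2dt
\;\ge\;\sum_i\int_0^{t_f}\dot s_i^2\,dt
\;\ge\;\frac1{t_f}\sum_i(a_i-1)^2s_i(0)^2=\frac{\delta^2}{t_f}.
\end{equation}

\emph{Equality.} The first inequality is tight if and only if $v_i=(\dot s_i/s_i)x_i$ for all $i$ and almost all $t$. As $\Sigma>0$, this means $\Lambda=\diag(\dot s_i/s_i)$. The second is tight if and only if each $s_i$ is affine, that is, $s_i(t)=G_{ii}(t)s_i(0)$. Together they force $\Lambda=\dot GG^{-1}$. The linear equation \eqref{eq:flow} then has the unique solution $\Sigma=G\Sigma_0G$, and hence $Q=Q_{\rm opt}$. Conversely, the pair \eqref{eq:opt} solves \eqref{eq:flow}, and therefore \eqref{eq:lyap}. It ends at $A\Sigma_0A=\Sigma_f$ and satisfies both equality conditions.
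\end{IEEEproof}

\begin{remark}\label{rem:compare}
For the optimal protocol, $\Lambda(0^+)=L:=(A-I)/t_f$. If $L$ is invertible, then
\[
\dot GG^{-1}=(L^{-1}+tI)^{-1},\qquad \Sigma(t)=(L^{-1}+tI)\,L\Sigma_0L\,(L^{-1}+tI),
\]
which are the formulas of \cite[Theorem 2(ii)]{CGT}. If $L=0$, we obtain part (i) of that theorem. Formula \eqref{eq:opt} also covers singular $L\ne0$. The value of $\mmW_{\min}$ printed in \cite[Theorem 2]{CGT} leaves out the term $\frac12\tr(Q_f\Sigma_f-Q_0\Sigma_0)$ of $\Delta\mmF$. This term vanishes between equilibria, and it is present in \cite[Theorem 5]{CGT}.
\end{remark}

\section{The second law in finite time}\label{sec:law}
It remains to recognize $\delta$. The same coordinates do this, as in \cite[Remark 4]{AJ25}. For any $X\sim\rho_0$ and $Y\sim\rho_f$ we have $\|Y_i\|=a_i\|X_i\|$, so the triangle inequality gives
\[
\mE\{|Y-X|^2\}=\sum_i\|Y_i-X_i\|^2\ge\sum_i(a_i-1)^2\|X_i\|^2=\delta^2 .
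\]
Equality holds exactly when $Y=AX$, and $AX$ does have law $\rho_f$. Hence $W_2(\rho_0,\rho_f)^2=\delta^2$, and the displacement interpolation is the law of $G(t)X$, namely $\cN(0,G\Sigma_0G)$. In view of Theorem~\ref{thm:opt}, we have proved the following.

\begin{thm}\label{thm:law}
In Problem~\ref{pro:cov}, $\mmW_{\min}=\Delta\mmF+W_2(\rho_0,\rho_f)^2/t_f$, and under the optimal protocol the law of $x(t)$ is the displacement interpolation from $\rho_0$ to $\rho_f$.
\end{thm}

\section{Hamiltonian with a moving center}\label{sec:center}
Now let $\rho_0=\cN(m_0,\Sigma_0)$ and $\rho_f=\cN(m_f,\Sigma_f)$ with $\Sigma_0,\Sigma_f>0$, and let
\[
\mH(t,x)=\tfrac12x'Q(t)x-b(t)'x+c(t),
\]
where $Q,b,c$ have bounded variation and prescribed end values. A trap centered at $p$ has $b=Qp$ and $c=\frac12p'Qp$. The covariance still obeys \eqref{eq:lyap}, the mean obeys $\dot m=b-Qm$, and the average work is
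\[
\mmW=\int_0^{t_f}\Big[\tfrac12\tr\big((\Sigma+mm')\,dQ\big)-m'db+dc\Big].
\]

\begin{thm}\label{thm:center}
Among such protocols that carry $\rho_0$ to $\rho_f$, the least work is given by \eqref{eq:main}. It is attained if and only if, almost everywhere,
\[
Q=Q_{\rm opt},\qquad b=Q_{\rm opt}\,m+\frac{m_f-m_0}{t_f},\qquad\text{where } m(t)=m_0+\frac t{t_f}(m_f-m_0).
\]
The law of $x(t)$ is then the displacement interpolation.
\end{thm}

\begin{IEEEproof}
The free energy \eqref{eq:free} gains the term $\frac12m'Qm-b'm+c$. Its differential consists of the new terms in the work plus $(Qm-b)'\dot m\,dt=-|\dot m|^2dt$. Therefore
\[
\mmW-\Delta\mmF=\int_0^{t_f}\tr(\Lambda\Sigma\Lambda)\,dt+\int_0^{t_f}|\dot m|^2dt\ \ge\ \frac{\delta^2+|m_f-m_0|^2}{t_f},
\]
by Theorem~\ref{thm:opt} and Cauchy--Schwarz. Equality holds if and only if $Q=Q_{\rm opt}$ and $m$ is affine, which gives the stated $b=Qm+\dot m$. For any coupling, $\mE\{|Y-X|^2\}$ is $|m_f-m_0|^2$ plus the cost of the centered pair. By Section~\ref{sec:law}, the numerator is therefore $W_2(\rho_0,\rho_f)^2$, and the displacement interpolation is $\cN(m(t),G\Sigma_0G)$.
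\end{IEEEproof}

Wherever $Q_{\rm opt}(t)$ is invertible, the optimal center is $p=m+Q_{\rm opt}^{-1}(m_f-m_0)/t_f$, as in \cite[Theorem 9]{CGT}.

\section{General marginals}\label{sec:general}
Outside the Gaussian family, means and covariances do not determine $W_2$, so the argument above cannot give the sharp constant. We record the classical argument \cite{BB00,AGMMM12} with explicit hypotheses. Nothing in the preceding sections depends on it.

Let $\rho_0,\rho_f$ be smooth positive densities on $\mR^n$ with finite second moments, and let $\mH_0,\mH_f$ be the prescribed end Hamiltonians. Assume that $\rho_j\log\rho_j$ and $\rho_j\mH_j$ are integrable for $j\in\{0,f\}$. Consider smooth functions $\mH$ and $\rho>0$ on $[0,t_f]\times\mR^n$ such that the $\rho_t$ are probability densities joining $\rho_0$ to $\rho_f$. We call the pair \emph{admissible} if it satisfies the Fokker--Planck equation
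\begin{equation}\label{eq:FP}
\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad v=-\nabla\mu,\qquad \mu=\mH+\frac{\sigma^2}2\log\rho,
\end{equation}
and the integrability condition
\begin{equation}\label{eq:adm}
\int_0^{t_f}\!\!\int\Big(|v|^2+\frac{\mu^2}{1+|x|^2}\Big)\rho\,dx\,dt<\infty .
\end{equation}
The work, including the two end jumps, is $\mmW=\int\omega\,dx$, where
\[
\omega=\big(\mH(0,\cdot)-\mH_0\big)\rho_0+\int_0^{t_f}\rho\,\partial_t\mH\,dt+\big(\mH_f-\mH(t_f,\cdot)\big)\rho_f .
\]
We read $\int\omega\,dx$ as $\lim_{R\to\infty}\int\chi(x/R)\,\omega\,dx$, with $\chi$ smooth, compactly supported and equal to $1$ near the origin. This is the usual integral whenever $\omega$ is integrable.

We use one external result. For such marginals there is a smooth convex function $\psi$ whose gradient is a diffeomorphism of $\mR^n$, such that $(X,\nabla\psi(X))$ with $X\sim\rho_0$ is an optimal coupling of $\rho_0$ and $\rho_f$. See \cite{Bre91} for existence and optimality, and \cite[Corollary 5]{CF19} for regularity. For $n=1$, the map is the monotone rearrangement.

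\begin{thm}\label{thm:general}
Under these assumptions, the minimum of $\mmW$ over admissible pairs is attained and is given by \eqref{eq:main}.
\end{thm}

\begin{IEEEproof}
\emph{Energy balance.} By \eqref{eq:FP},
\[
\rho\,\partial_t\mH=\partial_t\big(\rho\mu-\tfrac{\sigma^2}2\rho\big)+\rho|v|^2+\nabla\cdot(\mu\rho v).
\]
Integrate in time and against $\chi(x/R)$. For $R\ge1$ the gradient of the cutoff is bounded by $C/(1+|x|)$, and it tends to zero pointwise. By \eqref{eq:adm} the divergence term drops out in the limit, leaving $\mmW-\Delta\mmF=\iint\rho|v|^2$.

\emph{Lower bound.} Let $X_t$ be the maximal flow of $v$. Where it is defined, it is injective and $\rho_t(X_t)\det DX_t=\rho_0$, so it carries $\rho_0$ to a measure at most $\rho_t$. By \eqref{eq:adm}, almost every trajectory then has finite length, and hence exists up to time $t_f$. Thus $X_t\sim\rho_t$ when $X_0\sim\rho_0$, and
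\[
t_f\iint\rho|v|^2=t_f\,\mE\Big\{\int_0^{t_f}|\dot X_t|^2dt\Big\}\ge\mE\{|X_{t_f}-X_0|^2\}\ge W_2(\rho_0,\rho_f)^2 .
\]

\emph{Attainment.} Put $\phi_0=(\psi-\frac12|x|^2)/t_f$ and $G_t(x)=x+t\nabla\phi_0(x)$. Each $G_t$ is a diffeomorphism, since it is the gradient of a strongly convex function for $t<t_f$ and equals $\nabla\psi$ for $t=t_f$. Let $\rho_t$ be the image of $\rho_0$ under $G_t$, and define $\phi_t$ by $\phi_t\circ G_t=\phi_0+\frac t2|\nabla\phi_0|^2$. Differentiating in $x$ gives $(\nabla\phi_t)\circ G_t=\nabla\phi_0=\partial_tG_t$. Hence $\mH=-\phi-\frac{\sigma^2}2\log\rho$ satisfies \eqref{eq:FP} with $\mu=-\phi$ and $v=\nabla\phi$, and
\[
\iint\rho|v|^2=t_f\int\rho_0|\nabla\phi_0|^2=W_2(\rho_0,\rho_f)^2/t_f .
\]
It remains to bound the second term of \eqref{eq:adm}. The eigenvalues of $D^2\phi_t$ have the form $\lambda/(1+t\lambda)$ with $\lambda>-1/t_f$. They are at least $-2/t_f$ for $t\le t_f/2$, and at most $2/t_f$ for $t\ge t_f/2$. So one of the two functions $g=\pm\phi_t+|x|^2/t_f$ is convex, and it satisfies $x'\nabla g(0)\le g(x)-g(0)\le x'\nabla g(x)$. This yields $|\phi_t|\le C(1+|x|)(1+|x|+|v|)$ uniformly in $t$. Since the second moments of $\rho_t$ are bounded, \eqref{eq:adm} follows.
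\end{IEEEproof}

\section{An example}\label{sec:eg}
Take $t_f=1$, $\sigma^2=12$, and equilibrium end states with the non-commuting covariances
\[
\Sigma_0=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad
\Sigma_f=\begin{bmatrix}8&2\\2&2\end{bmatrix}.
\]
Here $A=\diag(2,1)$, so the matrix $L$ of Remark~\ref{rem:compare} is singular. Theorem~\ref{thm:opt} gives
\[
\Sigma(t)=\begin{bmatrix}2(1+t)^2&1+t\\1+t&2\end{bmatrix},\qquad
Q_{\rm opt}(t)=\begin{bmatrix}\frac{3-t}{(1+t)^2}&-\frac2{1+t}\\[3pt]-\frac2{1+t}&4\end{bmatrix},
\]
with $\Delta\mmF=-6\log2$ and $\mmW_{\min}-\Delta\mmF=2$. The principal axes of the trap and of the density both turn. Nevertheless, in the fixed coordinates the first standard deviation grows linearly, the second stays constant, and the correlation remains $1/2$.

\section{Conclusion}
In the eigenbasis of $A$, the minimum work problem between Gaussian states reduces to $n$ scalar speed limits, and exactly one protocol meets all of them at once. The other steps of the earlier proofs are replaced by the equality case of the Cauchy--Schwarz inequality. The lower bound \eqref{eq:chain} remains valid when the stiffness is constrained, but it is then attained only if the constraint admits the protocol \eqref{eq:opt}.

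\end{document}
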